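\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ab}[1]{|{#1}|^{\mathcal K}}
\DeclareMathOperator{\inte}{int}

\title{Sharp bounds on the loss in the absolute value condition\\ for spherical quasi-convexity of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferreira, N\'emeth and Xiao used the absolute value with respect to a proper subdual cone in $\R^n$, $n\ge3$, to give a sufficient condition for the spherical quasi-convexity of a quadratic function with eigenvalues $\lambda<\mu=\dots=\mu<\eta$. For a given first eigenvector in the interior of the dual cone, we study the largest factor by which this condition underestimates the admissible ratio $(\eta-\mu)/(\mu-\lambda)$. The factor is identically one only for orthants, stays below $9$ for products of an orthant and a planar cone, and is unbounded for every other proper subdual cone. On the Lorentz cone it equals the condition number of the first eigenvector. When the first eigenvector is chosen as favourably as possible, the worst factor is $n+O(\sqrt n)$ among all proper subdual cones, and has exact order $n^{2/3}$ among the simplicial ones.
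\end{abstract}

\section{Introduction}

This paper determines how far a sufficient condition of Ferreira, N\'emeth and Xiao \cite{FNX20} is from being necessary. The condition concerns the quasi-convexity of a quadratic function on the intersection of the sphere with a cone $\K$. Minimizing over such a set is the problem behind copositivity tests, and quasi-convexity makes every strict local minimizer global. The property was studied for the nonnegative orthant in \cite{FNX19} and for proper subdual cones in \cite{FNX20}.

Consider a symmetric matrix of order $n\ge3$ with eigenvalues $\lambda<\mu=\dots=\mu<\eta$, and let $v$ and $w$ be unit eigenvectors for $\lambda$ and $\eta$. According to \cite[Theorem~3]{FNX20}, its quadratic function is spherically quasi-convex if
\begin{equation}\label{eq:cond}
v-\sqrt{\theta}\,\ab{w}\in\K^*,\qquad \theta:=\frac{\eta-\mu}{\mu-\lambda},
\end{equation}
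where $\ab{w}$ is the sum of the two parts in Moreau's decomposition of $w$. For $v\in\inte(\K^*)$, we divide the largest $\theta$ that gives quasi-convexity by the largest $\theta$ that \eqref{eq:cond} accepts with the better sign of $w$. The supremum of this quotient over $w$ is called the \emph{loss} at $v$.

We first let $v$ vary in a fixed proper subdual cone. The loss is bounded if and only if the cone is the product of an orthant and a planar cone. For every other cone, the worst loss over unit vectors at distance at least $\varepsilon$ from the boundary of $\K^*$ has order between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and both orders occur (Theorems~\ref{th:class} and~\ref{th:lorentz}). On a nonsimplicial cone the lower bound $\varepsilon^{-1}$ holds for any substitute for the absolute value, provided that $v$ and $w$ need not be orthogonal and no choice of sign is offered (Theorem~\ref{th:other}).

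We then ask what is lost at the best $v$. Every proper subdual cone has a vector with loss at most $(\sqrt n+2)^2$, and for $n\ge16$ we give a cone on which every vector has loss at least $(\sqrt n-4)^2$ (Theorem~\ref{th:dim}). For simplicial subdual cones the correct order is $n^{2/3}$ (Theorem~\ref{th:simp}).

Apart from \cite{FNX19,FNX20}, the closest earlier results concern exact lattice properties. A proper cone defines a lattice order only if it is simplicial, by Yudin's theorem (see \cite{AT}), and a self-dual simplicial cone is an orthant (see \cite{BF}). Isac and A.~B.~N\'emeth \cite{IN} described the cones whose metric projection preserves their order. It is also well known that the matrix absolute value violates the triangle inequality in the semidefinite order \cite{Bhatia}. Absolute values on other nonlattice cones were studied by Messerschmidt \cite{Mess}, and S.~Z.~N\'emeth \cite{Nem26} recently quantified the failure of a different, scalar, isotonicity property. We know of no earlier estimate of the loss in \eqref{eq:cond}. The exponent $2/3$ is familiar from sums of nearly orthogonal vectors, where the upper bound is due to Konyagin \cite{Kon} and the matching construction to Alon \cite{Alon}. Our simplicial examples are built from Alon's graphs.

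Section~\ref{sec:basic} fixes the notation and defines the loss. Section~\ref{sec:class} classifies the cones with bounded loss and treats other absolute values. Section~\ref{sec:dim} contains the bounds in terms of the dimension, and Section~\ref{sec:lor} the exact loss for the Lorentz cone. Open problems and conclusions follow in Sections~\ref{sec:open} and~\ref{sec:concl}.

\section{Terminology and Basic Results}\label{sec:basic}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e^i$ for the canonical unit vectors, $\SP^{n-1}$ for the unit sphere and $z^\perp$ for the orthogonal complement of a vector $z$. A closed convex cone $\K$ is \emph{proper} if it is pointed and has interior points. Its dual is $\K^*:=\{y:\ip{y}{x}\ge0\text{ for all }x\in\K\}$. The cone is \emph{subdual} if $\K\subseteq\K^*$ and \emph{self-dual} if $\K=\K^*$. It is \emph{simplicial} if it is generated by a basis, and an \emph{orthant} if it is generated by an orthonormal basis. \emph{In the whole paper, $n\ge3$ and $\K\subset\R^n$ is a proper subdual cone.}

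Let $x_+$ be the metric projection of $x$ onto $\K$, and put
\[
x_-:=x_+-x,\qquad \ab{x}:=x_++x_-=2x_+-x .
\]
These maps are continuous and positively homogeneous, and on an orthogonal product of cones they act factor by factor. By Moreau's theorem \cite{Moreau}, $x_-$ is the projection of $-x$ onto $\K^*$, and
\begin{equation}\label{eq:moreau}
p=x_+\quad\Longleftrightarrow\quad p\in\K,\quad p-x\in\K^*,\quad \ip{p}{p-x}=0 .
\end{equation}
Since $\K$ is subdual, $x_+$, $x_-$, $\ab{x}$ and $\ab{x}\pm x$ all lie in $\K^*$.

For $v\in\inte(\K^*)$ we use the order unit norm
\[
\|x\|_v:=\min\{t\ge0:\ tv\pm x\in\K^*\}=\max_{z\in\K\setminus\{0\}}\frac{|\ip{x}{z}|}{\ip{v}{z}}
\]
and the number
\[
r(v):=\min_{z\in\K\cap\SP^{n-1}}\frac{\ip{v}{z}}{\|v\|}.
\]
Thus $r(v)$ is the distance from $v/\|v\|$ to the boundary of $\K^*$. Its square is the constant $\alpha$ of \cite[Theorem~4]{FNX20}.

\subsection{The loss of the absolute value condition}

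For a symmetric matrix $A$, let $q_A(x):=\ip{Ax}{x}$ on $\SP^{n-1}\cap\inte(\K)$. This function is \emph{spherically quasi-convex} if it is quasi-convex along each minimal geodesic segment in its domain. Equivalently, the Rayleigh quotient $\varphi_A(x):=\ip{Ax}{x}/\|x\|^2$ has convex sublevel sets in $\inte(\K)$; see \cite{FNX19} or \cite[Theorem~1]{FNX20}.

The following elementary lemma gives the exact condition with which \eqref{eq:cond} will be compared. Its necessity part is a variant of the local argument in \cite[Lemma~5]{FNX20}.

\begin{lemma}\label{lem:exact}
Let $v\in\K^*$, $w\in\R^n$, $\mu\in\R$ and $A=\mu I+ww^\top-vv^\top$. Then $q_A$ is spherically quasi-convex if and only if $v\pm w\in\K^*$.
\end{lemma}
\begin{proof}
We may take $\mu=0$, so that $\varphi_A(x)=-\ip{v+w}{x}\ip{v-w}{x}/\|x\|^2$. Suppose that $v\pm w\in\K^*$. The sublevel set at a level $c\ge0$ is $\inte(\K)$. At a level $c<0$ it is given by
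\[
\sqrt{\ip{v+w}{x}\ip{v-w}{x}}-\sqrt{-c}\,\|x\|\ge0,
\]
and the left side is concave on $\K$. Hence all sublevel sets are convex.

If one of $v\pm w$ is outside $\K^*$, then some $x\in\inte(\K)$ satisfies $|\ip{w}{x}|>\ip{v}{x}\ge0$. Put $c:=\varphi_A(x)>0$ and $B:=A-cI$. As $n\ge3$, there is $h\ne0$ orthogonal to $w$ and $Bx$. For $t\ne0$,
\[
\ip{B(x+th)}{x+th}=t^2\ip{Bh}{h}=-t^2\big(\ip{v}{h}^2+c\|h\|^2\big)<0 .
\]
So $\varphi_A(x\pm th)<\varphi_A(x)$ for small $t>0$, and $\varphi_A$ is not quasi-convex.
\end{proof}

The matrices to which \eqref{eq:cond} applies are $A=\mu I+(\mu-\lambda)(\theta ww^\top-vv^\top)$, with $v,w$ orthonormal. Let $v\in\inte(\K^*)$. By Lemma~\ref{lem:exact}, $q_A$ is spherically quasi-convex exactly when $\theta\le\|w\|_v^{-2}$. Condition \eqref{eq:cond} holds exactly when $\theta\le\|\ab{w}\|_v^{-2}$. The vector $-w$ gives the same matrix, but $\ab{-w}$ may differ from $\ab{w}$, so we allow the condition to use either sign.

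\begin{definition}
For $v\in\inte(\K^*)$, the \emph{loss} at $v$ is $\rho_\K(v)^2$, where
\[
\rho_\K(v):=\sup_{w\in v^\perp\setminus\{0\}}\frac{\min\big\{\|\ab{w}\|_v,\ \|\ab{-w}\|_v\big\}}{\|w\|_v}.
\]
For $0<\varepsilon\le n^{-1/2}$ we put $R_\K(\varepsilon):=\sup\{\rho_\K(v):\ v\in\inte(\K^*),\ r(v)\ge\varepsilon\}$.
\end{definition}

Neither $\rho_\K(v)$ nor $r(v)$ depends on the length of $v$. The second statement of the next lemma is a case of the spherical Jung theorem, and we include its standard proof.

\begin{lemma}\label{lem:upper}
We have $1\le\rho_\K(v)\le2+1/r(v)$ for all $v\in\inte(\K^*)$. Moreover, some $v\in\inte(\K^*)$ satisfies $r(v)\ge n^{-1/2}$.
\end{lemma}
\begin{proof}
The lower bound follows from $\ab{w}\pm w\in\K^*$. Let $\|v\|=1$ and $\|w\|_v=1$. By \eqref{eq:moreau}, $\|w_+\|^2=\ip{w}{w_+}\le\ip{v}{w_+}$, that is, $\|2w_+-v\|\le1$. For $z\in\K\cap\SP^{n-1}$ this gives
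\[
0\le\ip{\ab{w}}{z}=\ip{2w_+-v}{z}+\ip{v-w}{z}\le1+2\ip{v}{z}\le\big(2+1/r(v)\big)\ip{v}{z}.
\]

Now let $v$ be the point of least norm in the convex hull of $\K\cap\SP^{n-1}$. It is nonzero because $\K$ is pointed, and $\ip{v}{z}\ge\|v\|^2$ on $\K\cap\SP^{n-1}$. Hence $r(v)\ge\|v\|$. By Carath\'eodory's theorem in the supporting hyperplane, $v=\sum_{i=1}^nt_iz^i$ is a convex combination of $n$ unit vectors of $\K$. Subduality yields $\|v\|^2\ge\sum_it_i^2\ge1/n$.
\end{proof}

\section{The Loss on Spherically Subdual Convex Sets}\label{sec:class}

In this section we classify the cones with bounded loss. Three lemmas prepare the proof. Fix $\omega\in\inte(\K^*)$ with $\ip{\omega}{x}\ge\|x\|$ on $\K$, and consider the compact base $\mathcal B:=\{x\in\K:\ip{\omega}{x}=1\}$. We call $z\in\mathcal B$ \emph{round} if it is a farthest point of $\mathcal B$ from some point of $\R^n$. The first lemma uses the classical argument behind Straszewicz's theorem \cite[Section~18]{Rock}.

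\begin{lemma}\label{lem:round}
The set $\mathcal B$ is the closed convex hull of its round points. Each round point $z$ spans an extreme ray of $\K$, and there is a nonzero $y\in\K^*\cap z^\perp$ such that
\begin{equation}\label{eq:round}
y+h+\|h\|^2\omega\in\K^*\qquad\text{for all }h\in z^\perp .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal B'$ be the closed convex hull of the round points. If $x\in\mathcal B\setminus\mathcal B'$, choose $u$ with $\ip{u}{x}>\max_{x'\in\mathcal B'}\ip{u}{x'}$. Since
\[
\|x+tu\|^2-\|x'+tu\|^2=2t\ip{u}{x-x'}+\|x\|^2-\|x'\|^2,
\]
for large $t$ no farthest point of $\mathcal B$ from $-tu$ lies in $\mathcal B'$. This is a contradiction.

Let $z$ be farthest from $o$, and put $y:=2\ip{z-o}{z}\omega-2(z-o)$. For $x\in\mathcal B$, the inequality $\|x-o\|\le\|z-o\|$ reads
\[
\|x-z\|^2\le2\ip{z-o}{z-x}=\ip{y}{x}.
\]
Thus $y\in\K^*$, and $z$ is the only point of $\mathcal B$ orthogonal to $y$. In particular, $y\ne0$ and $z$ is extreme. For $h\in z^\perp$ and $x\in\mathcal B$ we obtain
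\[
\ip{y+h+\|h\|^2\omega}{x}\ge\|x-z\|^2-\|h\|\,\|x-z\|+\|h\|^2\ge0.\qedhere
\]
\end{proof}

Let $y\in\K^*\setminus\{0\}$ and $h\in y^\perp$. We call $(y,h)$ an \emph{obstruction} if there are $z^+,z^-\in\K\cap y^\perp$ with
\[
\ip{z^+}{\ab{h}}>0,\qquad\ip{z^-}{\ab{-h}}>0 .
\]
The obstruction is \emph{flat} if $y\pm t_0h\in\K^*$ for some $t_0>0$.

\begin{lemma}\label{lem:test}
Let $(y,h)$ be an obstruction. There is $c>0$ such that the following statements hold for all sufficiently small $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $y+th+t^2\|h\|^2\omega\in\K^*$ for all $t\in\R$, then $R_\K(\varepsilon)\ge c\,\varepsilon^{-1/2}$.
\item[(ii)] If $(y,h)$ is flat, then $R_\K(\varepsilon)\ge c\,\varepsilon^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta:=2\|y\|\varepsilon$ and $v:=y+\delta\omega$. For small $\varepsilon$ we have $r(v)\ge\delta/\|v\|\ge\varepsilon$. Let $s:=\ip{h}{v}/\|v\|^2$ and $w:=h-sv\in v^\perp$. As $\varepsilon\to0$, we have $s\to0$ and $w\to h$. By continuity of the absolute value, there is $c'>0$ such that, for small $\varepsilon$,
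\[
\|\ab{\pm w}\|_v\ge\frac{\ip{z^\pm}{\ab{\pm w}}}{\delta\ip{z^\pm}{\omega}}\ge\frac{c'}{\delta}.
\]
On the other hand, $\|w\|_v\le\|h\|_v+|s|$. In case (i), the choice $t=\pm\sqrt\delta/\|h\|$ gives $\|h\|_v\le\|h\|/\sqrt\delta$. In case (ii), $\|h\|_v\le1/t_0$.
\end{proof}

For $0\le\gamma<1$, let $\K_\gamma$ be the cone generated by unit vectors $a^1,\dots,a^n$ with $\ip{a^1}{a^2}=\gamma$ and with all other pairs orthogonal. It is the product of a planar cone and an orthant, and $\K_0$ is an orthant. For $z\in\mathcal B$, put $\mathcal N_z:=\K^*\cap z^\perp$.

\begin{lemma}\label{lem:struct}
Suppose that $\mathcal N_z$ spans $z^\perp$ for every round point $z$, and that there is no flat obstruction. Then $\K$ is isometric to some $\K_\gamma$.
\end{lemma}
\begin{proof}
Let $z$ be round. We claim that
\begin{equation}\label{eq:star}
\ip{z}{\ab{h}}\,\ip{z}{\ab{-h}}=0\qquad\text{whenever }y\in\mathcal N_z\setminus\{0\}\text{ and }h\in y^\perp\cap z^\perp .
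\end{equation}
If $y$ is in the relative interior of $\mathcal N_z$, then $y\pm th\in\mathcal N_z$ for small $t$. A failure of \eqref{eq:star} would therefore give a flat obstruction with $z^\pm=z$. For any other $y$, take relative interior points $y^k\to y$, replace $h$ by $h-\ip{h}{y^k}y^k/\|y^k\|^2$, and pass to the limit.

\emph{Step 1: an inequality for inner products.} Let $\mathcal T$ be the dual of $\mathcal N_z$ within $z^\perp$. It is a proper cone in a space of dimension $n-1\ge2$, so it is the convex hull of its relative boundary. Let $h$ belong to this boundary. Then $h$ is orthogonal to some nonzero $y\in\mathcal N_z$. By \eqref{eq:star}, both Moreau parts of $h$, or both Moreau parts of $-h$, are orthogonal to $z$. In either case $h=p-q$, where $p,q\in\mathcal N_z$ and $\ip{p}{q}=0$. Now $0\le\ip{h}{q}=-\|q\|^2$, so $h=p\in\mathcal N_z$. This proves that $\mathcal T\subseteq\mathcal N_z$.

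For $a\in\K$, the vector $a-\ip{a}{z}z/\|z\|^2$ belongs to $\mathcal T$, and hence to $\K^*$. Consequently,
\begin{equation}\label{eq:trans}
\|z\|^2\ip{a}{b}\ge\ip{a}{z}\ip{z}{b}\qquad\text{for all }a,b\in\K .
\end{equation}
By continuity, \eqref{eq:trans} holds for every $z$ in the closure $Z$ of the set of round points.

\emph{Step 2: an orthogonal decomposition.} By \eqref{eq:trans}, having positive inner product is an equivalence relation on $Z$. Different classes are orthogonal, so there are finitely many. Each class is open in $Z$ and therefore contains a round point. Since $Z$ is compact, Lemma~\ref{lem:round} shows that $\mathcal B$ is the convex hull of $Z$. Thus $\K$ is the orthogonal product of the convex cones $\mathcal F_1,\dots,\mathcal F_k$ generated by the classes. Let $E_i$ be the span of $\mathcal F_i$.

Any two nonzero vectors of $\mathcal F_i$ have positive inner product. If $h\in E_i$ and $\ip{h}{x}>0$ for some $x\in\mathcal F_i$, then $h_+$ is a nonzero vector of $\mathcal F_i$. For such $h$ we get
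\begin{equation}\label{eq:pos}
\ip{z}{\ab{h}}=2\ip{z}{h_+}>0\qquad\text{for all nonzero }z\in\mathcal F_i\cap h^\perp .
\end{equation}

\emph{Step 3: the dimensions of the factors.} Suppose that $\dim E_i\ge3$. Take a round $z\in\mathcal F_i$, a point $x$ in the relative interior of $\mathcal F_i$, and a nonzero $h\in E_i$ orthogonal to both. By Step~1, $y:=x-\ip{x}{z}z/\|z\|^2$ lies in $\mathcal N_z$. It is nonzero because $z$ is extreme, and it is orthogonal to $h$. The function $\ip{h}{\cdot}$ takes both signs on $\mathcal F_i$, so \eqref{eq:pos} applies to $h$ and to $-h$. This contradicts \eqref{eq:star}.

Suppose next that two factors, say $\mathcal F_1$ and $\mathcal F_2$, are two-dimensional. For $i=1,2$, let $z^i$ span an extreme ray of $\mathcal F_i$, and let $y^i\in E_i\cap\K^*$ be a unit vector orthogonal to $z^i$. Put $y:=y^1+y^2$ and $h:=y^1-y^2$. Then $h\in y^\perp$ and $y\pm h\in\K^*$. By \eqref{eq:pos},
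\[
\ip{z^1}{\ab{h}}=\ip{z^1}{\ab{y^1}}>0,\qquad\ip{z^2}{\ab{-h}}=\ip{z^2}{\ab{y^2}}>0 .
\]
So $(y,h)$ is a flat obstruction, which is excluded. Hence at most one factor is planar and the others are rays.
\end{proof}

\begin{theorem}\label{th:class}
Let $n\ge3$ and let $\K\subset\R^n$ be a proper subdual cone.
\begin{enumerate}
\item[(i)] If $\K$ is isometric to $\K_\gamma$, then $\sup_v\rho_\K(v)=1+2\gamma$.
\item[(ii)] If $\K$ is isometric to no $\K_\gamma$, then there is $c=c(\K)>0$ such that
\[
c\,\varepsilon^{-1/2}\le R_\K(\varepsilon)\le2+\varepsilon^{-1}\qquad\text{for all sufficiently small }\varepsilon>0 .
\]
If $\K$ is also polyhedral, then the lower bound improves to $c\,\varepsilon^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $w_j:=\ip{w}{a^j}$ and $w_j^+:=\max\{w_j,0\}$. If $w_1\le0$, then \eqref{eq:moreau} shows that $w_+=\sum_{j\ge2}w_j^+a^j$. Hence
\begin{equation}\label{eq:planar}
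\ip{\ab{w}}{a^1}=|w_1|+2\gamma w_2^+,\qquad\ip{\ab{w}}{a^j}=|w_j|\quad(j\ge2).
\end{equation}
By exchanging $a^1$ with $a^2$ and $w$ with $-w$ if necessary, we can arrange that $w_1\le-|w_2|$. Then \eqref{eq:planar} gives $\|\ab{w}\|_v\le(1+2\gamma)\|w\|_v$ for every $v$. For the orthogonal vectors $v=\sum_ja^j$ and $w=a^2-a^1$, equality holds. By symmetry it also holds for $-w$.

(ii) The upper bound follows from Lemma~\ref{lem:upper}. If $\mathcal N_z$ spans $z^\perp$ for all round $z$, then Lemma~\ref{lem:struct} provides a flat obstruction, and Lemma~\ref{lem:test}(ii) gives $R_\K(\varepsilon)\ge c\,\varepsilon^{-1}$. This covers polyhedral cones, whose extreme rays correspond to facets of the dual cone.

Otherwise there are a round point $z$ and a vector $h\ne0$ orthogonal to $z$ and to $\mathcal N_z$. Take $y\in\mathcal N_z$ from Lemma~\ref{lem:round}. If $\ip{z}{\ab{h}}=0$, then $h_+,h_-\in\mathcal N_z$, which forces $h=0$. The same applies to $-h$. Thus $(y,h)$ is an obstruction with $z^\pm=z$, and \eqref{eq:round} allows us to apply Lemma~\ref{lem:test}(i).
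\end{proof}

In particular, the supremum of the loss is either less than $9$ or infinite. For self-dual cones the alternative is simpler.

\begin{corollary}
If $\K$ is self-dual, then the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\K$ is an orthant;
\item[(b)] there is $C>0$ such that $C(\ab{x}+\ab{y})-\ab{x+y}\in\K$ for all $x,y\in\R^n$;
\item[(c)] the loss is bounded on $\inte(\K)$.
\end{enumerate}
\end{corollary}
\begin{proof}
An orthant satisfies (b) with $C=1$. If (b) holds and $v\pm w\in\K$, take $x=(w+v)/2$ and $y=(w-v)/2$. Then $\ab{x}+\ab{y}=v$, so $Cv-\ab{w}\in\K$, which gives (c). Finally, (c) implies (a) by Theorem~\ref{th:class}, because $\K_\gamma$ is self-dual only for $\gamma=0$.
\end{proof}

\subsection{Other absolute values}

One may try to improve \eqref{eq:cond} by replacing $\ab{w}$ with $\Phi(w)$ for some other map $\Phi:\R^n\to\K^*$. Here we consider the matrices $\theta ww^\top-vv^\top$ for all pairs $v,w$, orthogonal or not. By Lemma~\ref{lem:exact}, the condition $v-\sqrt\theta\,\Phi(w)\in\K^*$ is sufficient for quasi-convexity on this whole family if and only if
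\begin{equation}\label{eq:Phi}
\Phi(w)\pm w\in\K^*\qquad\text{for all }w\in\R^n .
\end{equation}
If $\K$ is generated by a basis $a^1,\dots,a^n$, then the equations $\ip{\Phi(w)}{a^j}=|\ip{w}{a^j}|$ define a map that loses nothing. For all other cones every map loses an unbounded factor. No continuity or homogeneity of $\Phi$ is assumed.

\begin{theorem}\label{th:other}
Suppose that $\K$ is not simplicial. There are $c,\varepsilon_0>0$ with the following property. For every map $\Phi$ satisfying \eqref{eq:Phi} and every $\varepsilon\in(0,\varepsilon_0)$, there exist $v\in\inte(\K^*)$ and $w\ne0$, not necessarily orthogonal, such that
\[
r(v)\ge\varepsilon,\qquad\|\Phi(w)\|_v\ge c\,\varepsilon^{-1/2}\|w\|_v .
\]
\end{theorem}
\begin{proof}
For a round point $z$, the function $g_z(x):=\max\{t:x-tz\in\K\}$ is positive, concave and positively homogeneous on $\inte(\K)$. Suppose that each $g_z$ is the restriction of a linear function $\ell_z$. From $g_z(x+z)=g_z(x)+1$ we get $\ell_z(z)=1$. By continuity, $\ell_z(x)\ge0$ and $x-\ell_z(x)z\in\K$ for all $x\in\K$. Any other round point $z'$ is extreme, so $\ell_z(z')=0$. The round points are then linearly independent, and $\K$ is simplicial by Lemma~\ref{lem:round}.

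We can therefore fix a round $z$ and a segment $J=[x^0,x^1]\subset\inte(\K)$ on which $g:=g_z$ is not affine. Take $y$ from Lemma~\ref{lem:round}, and $\kappa>0$ with $\ip{x}{u}\ge\kappa\|u\|$ for all $x\in J$ and $u\in\K^*$. The constants below depend only on these choices.

For $x\in J$, the point $x-g(x)z$ is on the boundary of $\K$. Choose a nonzero $a(x)\in\K^*$ orthogonal to it. Since $\ip{a(x)}{x}>0$, we may normalize so that $\ip{a(x)}{z}=1$. Then
\begin{equation}\label{eq:super}
\ip{a(x)}{x}=g(x),\qquad\ip{a(x)}{x'}\ge g(x')\qquad(x,x'\in J).
\end{equation}
The vectors $a(x)$ are bounded, as $\|a(x)\|\le g(x)/\kappa$. Also $\Delta:=\|a(x^1)-a(x^0)\|>0$, since otherwise \eqref{eq:super} and concavity would make $g$ affine on $J$.

Divide $J$ into $N$ equal parts. Two consecutive division points $x,x'$ satisfy $\|a(x')-a(x)\|\ge\Delta/N$. Put $a:=a(x)$, and let $w$ be the vector of length $\Delta/N$ in the direction of $a(x')-a$. Then $a+w\in\K^*$ and $w\in z^\perp$. By \eqref{eq:super} we have $\ip{w}{x'}\le0$, whence
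\[
\ip{w}{x}\le\ip{w}{x-x'}\le\Delta\|x^1-x^0\|N^{-2}.
\]
Define
\[
v^1:=y+\|w\|^2\omega,\qquad v^2:=2a+w+\|w\|^2\omega,\qquad z':=x-g(x)z\in\K .
\]
The vectors $v^i$ lie in $\inte(\K^*)$ and are bounded independently of $N$, so $r(v^i)\ge c_1N^{-2}$ with $c_1>0$. Both satisfy $v^i\pm w\in\K^*$; for $v^1$ this is \eqref{eq:round}. Hence $\|w\|_{v^i}\le1$. Moreover,
\[
\ip{z}{v^1}=\|w\|^2\le C_1N^{-2},\qquad\ip{z'}{v^2}=\ip{x}{w}+\|w\|^2\ip{z'}{\omega}\le C_1N^{-2}.
\]
Using \eqref{eq:Phi}, we obtain
\begin{align*}
\frac{\kappa\Delta}{N}&\le\frac\kappa2\big(\|\Phi(w)+w\|+\|\Phi(w)-w\|\big)\le\ip{x}{\Phi(w)}\\
&=g(x)\ip{z}{\Phi(w)}+\ip{z'}{\Phi(w)}\le\frac{C_2}{N^2}\max_{i=1,2}\|\Phi(w)\|_{v^i}.
\end{align*}
The choice $N=\lfloor\sqrt{c_1/\varepsilon}\rfloor$ completes the proof.
\end{proof}

\section{The Loss at the Best First Eigenvector}\label{sec:dim}

The lower bounds of Section~\ref{sec:class} use vectors $v$ close to the boundary of $\K^*$. We now construct cones on which the loss is large at every $v$, and show that these constructions are optimal in order.

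\begin{theorem}\label{th:dim}
For every $n\ge3$,
\[
\sqrt n-4\le\sup_{\K}\ \inf_{v\in\inte(\K^*)}\rho_\K(v)\le\sqrt n+2,
\]
where $\K$ ranges over the proper subdual cones in $\R^n$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound, and also the lower bound for $n\le25$. Let $n>25$, and put
\[
s:=\lceil\sqrt{2n}\rceil,\qquad m:=n-1-2s,\qquad\beta:=(m-1)^{-1/2},\qquad\tau:=\beta^{3/2}.
\]
Then $m-1\ge n-4-2\sqrt{2n}\ge(\sqrt n-5/2)^2$ and $m\le s(s-1)/2$. Choose distinct vectors $f^1,\dots,f^m\in\R^s$ of the form $(e^i+e^j)/\sqrt2$ with $i\ne j$. They are unit vectors whose mutual inner products lie in $[0,1/2]$.

\emph{The cone.} For distinct $l,j\in\{1,\dots,m\}$ and $g\in\SP^1\subset\R^2$, define
\[
a(l,j,g):=\big(e^l+\beta e^j,\ \tau,\ \tau f^j\otimes g\big)\in\R^m\times\R\times\R^{2s}=\R^n .
\]
These vectors have nonnegative inner products and form a compact subset of a hyperplane that misses the origin. Let $E$ be their span. Together with an orthonormal basis of $E^\perp$, they generate a proper subdual cone $\K$.

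\emph{A family of projections.} For $k\in\{1,\dots,m\}$ and $u\in\SP^1$, put
\[
w=w(k,u):=\big(0,\ 0,\ \tau^{-1}f^k\otimes u\big),\qquad p:=\frac1{2+2\beta}\sum_{l\ne k}a(l,k,u)\in\K .
\]
The vector $w$ lies in $E$, being a multiple of $a(l,k,u)-a(l,k,-u)$. We claim that $p=w_+$. Set $\xi_k:=1/\beta$ and $\xi_l:=1$ for $l\ne k$. Since $(m-1)\beta=1/\beta$ and $(m-1)\tau^2=\beta$, every $a=a(l,j,g)$ satisfies
\begin{equation}\label{eq:pa}
\ip{w}{a}=\ip{f^k}{f^j}\ip{u}{g}\in[-1,1],\qquad
\ip{p}{a}=\frac{\xi_l+\beta\xi_j+\beta(1+\ip{w}{a})}{2+2\beta}.
\end{equation}
If $j\ne k$, then $\ip{p}{a}\ge1/2\ge\ip{w}{a}$. If $j=k$, then
\[
\ip{p-w}{a}=\frac{(2+\beta)(1-\ip{u}{g})}{2+2\beta}\ge0,
\]
with equality for $g=u$. Hence $p-w\in\K^*$ and $\ip{p}{p-w}=0$, and the claim follows from \eqref{eq:moreau}. Taking $l=k$ in \eqref{eq:pa}, we find that for all $j\ne k$ and $g\in\SP^1$,
\begin{equation}\label{eq:large}
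\ip{\ab{w(k,u)}}{a(k,j,g)}\ge\frac{1/\beta}{1+\beta}-\frac12\ge\frac1\beta-\frac32\ge\sqrt n-4 .
\end{equation}

\emph{The loss.} Let $v\in\inte(\K^*)$. The minimum $t>0$ of $\ip{v}{\cdot}$ over the vectors $a(\cdot,\cdot,\cdot)$ is attained, say at $a(k,j,g)$. Since $w(k,u)$ is linear in $u\in\R^2$, we can choose $u\in\SP^1$ such that $w:=w(k,u)$ is orthogonal to $v$. From \eqref{eq:pa} and $w\in E$ we get $\|w\|_v\le1/t$. Applying \eqref{eq:large} to $u$ and $-u$ gives $\|\ab{\pm w}\|_v\ge(\sqrt n-4)/t$. Therefore $\rho_\K(v)\ge\sqrt n-4$.
\end{proof}

\subsection{Simplicial cones}

Let $\K$ be generated by a basis of unit vectors $a^1,\dots,a^n$. Their Gram matrix $G$ is positive definite and has nonnegative entries. Consider the compact set
\[
\mathcal D:=\Big\{d\in\R^n_+:\ \sum_jd_ja^j(a^j)^\top\preceq I\Big\},
\]
where $\preceq$ is the semidefinite order. The next lemma produces the exponent $1/3$. Its proof is a trace estimate in the spirit of the bounds for nearly orthogonal vectors \cite{Kon,Alon}.

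\begin{lemma}\label{lem:cube}
Let $d^1,\dots,d^n\in\mathcal D$. The matrix $M$ with entries $M_{ij}:=G_{ij}d^i_j$ has spectral radius at most $n^{1/3}$.
\end{lemma}
\begin{proof}
The coordinates of a vector in $\mathcal D$ are at most $1$, so $0\le M_{ij}\le G_{ij}$. Put $T_i:=\sum_jd^i_ja^j(a^j)^\top$. The positive semidefinite matrix $MGM^\top$ has diagonal entries
\[
(MGM^\top)_{ii}=\Big\|\sum_jM_{ij}a^j\Big\|^2=\|T_ia^i\|^2\le1 .
\]
Let $\sigma$ be the spectral radius of $M$. By the Perron--Frobenius theorem, $M^\top x=\sigma x$ for some unit vector $x\in\R^n_+$. Hence
\[
\sigma^3=\sigma^2x^\top Mx\le\sigma^2x^\top Gx=x^\top MGM^\top x\le\operatorname{tr}(MGM^\top)\le n.\qedhere
\]
\end{proof}

For the matching lower bound we use the following result of Alon \cite[Section~2]{Alon}. \emph{There are absolute constants $c_1,c_2>0$ such that, for each integer $k>1$ not divisible by $3$, some triangle-free regular graph on $8^k$ vertices has degree at least $c_14^k$ and all adjacency eigenvalues greater than $-c_22^k$.} The passage from this graph to a system of unit vectors is also taken from \cite{Alon}.

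\begin{theorem}\label{th:simp}
There is an absolute constant $c>0$ such that, for every $n\ge3$,
\[
c\,n^{1/3}\le\sup_{\K}\ \inf_{v\in\inte(\K^*)}\rho_\K(v)\le2n^{1/3}+1,
\]
where $\K$ ranges over the simplicial subdual cones in $\R^n$.
\end{theorem}
\begin{proof}
\emph{The upper bound.} Define a continuous map $\Psi:\R^n_+\to\R^n_+$ by
\[
\Psi_i(u):=\max_{d\in\mathcal D}\sum_jG_{ij}d_ju_j .
\]
Let $\mathbf 1$ be the vector of ones and let $\delta>0$. Apply Brouwer's theorem on the standard simplex to the normalization of $u\mapsto\Psi(u)+\delta\mathbf 1$. We obtain a vector $u$ with positive entries of sum $1$, and a number $\sigma_\delta>0$, such that $\Psi(u)+\delta\mathbf 1=\sigma_\delta u$.

Choosing a maximizer $d^i$ for each $\Psi_i(u)$ gives $(M+\delta\mathbf 1\mathbf 1^\top)u=\sigma_\delta u$, with $M$ as in Lemma~\ref{lem:cube}. Since $u$ is positive, $\sigma_\delta$ is the spectral radius of $M+\delta\mathbf 1\mathbf 1^\top$. The possible matrices $M$ form a compact set and the spectral radius is continuous. Thus
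\begin{equation}\label{eq:limsup}
\limsup_{\delta\to0}\sigma_\delta\le n^{1/3}.
\end{equation}

Define $v\in\inte(\K^*)$ by $\ip{v}{a^j}=u_j$ for all $j$. Let $\|w\|_v\le1$ and write $w_+=\sum_jb_ja^j$, where $b\in\R^n_+$. Put $d_j:=b_j/u_j$ and $S:=\{j:b_j>0\}$. By \eqref{eq:moreau}, for $i\in S$,
\[
\sum_{j\in S}G_{ij}d_ju_j=\ip{w_+}{a^i}=\ip{w}{a^i}\le u_i .
\]
If $S\ne\varnothing$, the nonnegative matrix $(G_{ij}d_j)_{i,j\in S}$ therefore has spectral radius at most $1$. Its nonzero eigenvalues are those of $\sum_jd_ja^j(a^j)^\top$. Hence $d\in\mathcal D$, which is also true if $S=\varnothing$. For every $i$, it follows that $\ip{w_+}{a^i}\le\Psi_i(u)\le\sigma_\delta u_i$. Consequently $\|\ab{w}\|_v\le2\sigma_\delta+1$, and \eqref{eq:limsup} gives the upper bound.

\emph{The lower bound.} Since $\rho_\K\ge1$, we may assume that $n\ge256$. Let $k>1$ be the largest integer not divisible by $3$ with $4\cdot8^k\le n$, so that $8^k>n/256$. Let $H$ be the adjacency matrix of Alon's graph. The matrix $I+H/(c_22^k)$ is positive definite and has nonnegative entries. It is therefore the Gram matrix of unit vectors $a^j$ that generate a simplicial subdual cone $\mathcal F\subset\R^{8^k}$.

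Given $v\in\inte(\mathcal F^*)$, choose a vertex $i$ that minimizes $t:=\ip{v}{a^i}$. Let $S$ be its set of neighbours. Define $w$ by $\ip{w}{a^j}=t$ for $j\in S$ and $\ip{w}{a^j}=0$ otherwise. The graph has no triangles, so the vectors $a^j$ with $j\in S$ are orthonormal. By \eqref{eq:moreau}, the projection of $w$ onto $\mathcal F$ is $t\sum_{j\in S}a^j$. Hence
\begin{equation}\label{eq:block}
\|w\|_v\le1,\qquad\big\||w|^{\mathcal F}\big\|_v\ge\frac{\ip{|w|^{\mathcal F}}{a^i}}{t}=\frac{2\,\#S}{c_22^k}\ge\frac{2c_1}{c_2}\,2^k .
\end{equation}

It remains to secure orthogonality and to handle both signs. Let $\K:=\mathcal F^4\times\R_+^{n-4\cdot8^k}$ and $v=(v^1,\dots,v^4,v')\in\inte(\K^*)$. For each $v^j$ take $w^j$ as in \eqref{eq:block}. Choose $s_1,s_2$ with $\max\{|s_1|,|s_2|\}=1$ such that
\[
w:=(s_1w^1,\,-s_1w^2,\,s_2w^3,\,-s_2w^4,\,0)
\]
is orthogonal to $v$. Then $\|w\|_v\le1$. Each of $w$ and $-w$ has its $j$-th block equal to $w^j$ for some $j$. Therefore $\rho_\K(v)\ge(2c_1/c_2)2^k\ge c\,n^{1/3}$.
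\end{proof}

\section{The Loss on the Spherical Lorentz Convex Set}\label{sec:lor}

Let $\LL:=\{(x_1,\bar x)\in\R\times\R^{n-1}:x_1\ge\|\bar x\|\}$ be the Lorentz cone. The \emph{condition number} of $v\in\inte(\LL)$ is $\kappa(v):=(v_1+\|\bar v\|)/(v_1-\|\bar v\|)$. We compute the loss by passing through the cone $\mathcal S^d_+$ of positive semidefinite matrices of order $d$, with the trace inner product. For a positive definite $V$, we write $\kappa(V):=\lambda_{\max}(V)/\lambda_{\min}(V)$.

\begin{theorem}\label{th:lorentz}
If $\K=\LL$ with $n\ge3$, or $\K=\mathcal S^d_+$ with $d\ge2$, then $\rho_\K(v)^2=\kappa(v)$ for all $v\in\inte(\K)$.
\end{theorem}
\begin{proof}
For $\K=\mathcal S^d_+$ we have $\ab{\pm W}=(W^2)^{1/2}$. The number $\|W\|_V$ is the operator norm of $X:=V^{-1/2}WV^{-1/2}$. If it is at most $1$, then
\[
W^2=V^{1/2}XVXV^{1/2}\preceq\lambda_{\max}(V)\,V\preceq\kappa(V)\,V^2 .
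\]
The square root is operator monotone \cite[Chapter~V]{Bhatia}, so $\ab{W}\preceq\sqrt{\kappa(V)}\,V$.

For the reverse inequality, let $x,y$ be orthonormal eigenvectors of $V$ for $\lambda_{\max}$ and $\lambda_{\min}$. The matrix $W:=xy^\top+yx^\top$ is orthogonal to $V$, and $\|W\|_V=(\lambda_{\max}\lambda_{\min})^{-1/2}$. Its absolute value $xx^\top+yy^\top$ satisfies $\|\ab{W}\|_V=1/\lambda_{\min}$. The quotient is $\sqrt{\kappa(V)}$.

For $n=3$, the isometry
\[
x\mapsto\frac1{\sqrt2}\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}
\]
maps $\LL$ onto $\mathcal S^2_+$ and preserves $\kappa$. For general $n$, the vectors $e^1,v,w$ lie in a three-dimensional subspace $E$, in which $\LL\cap E$ is a Lorentz cone. By \eqref{eq:moreau}, the absolute values with respect to $\LL$ and $\LL\cap E$ agree on $E$, and the two order unit norms agree as well. The case $n=3$ therefore gives both inequalities.
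\end{proof}

\begin{example}
In $\R^3$ let $v=(4/5,3/5,0)$, $w=e^3$ and $A=\theta ww^\top-vv^\top$, with $\theta>0$. On the Lorentz cone, $q_A$ is spherically quasi-convex exactly when $\theta\le7/25$. Since $|w|^{\LL}=e^1$, condition \eqref{eq:cond} holds only when $\theta\le1/25$. The quotient is $\kappa(v)=7$.
\end{example}

\begin{remark}
For the Lorentz cone, $r(v)=(v_1-\|\bar v\|)/(\sqrt2\|v\|)=(1+\kappa(v)^2)^{-1/2}$. Theorem~\ref{th:lorentz} thus gives $R_\LL(\varepsilon)^2=\sqrt{1-\varepsilon^2}/\varepsilon$, and the exponent $1/2$ in Theorem~\ref{th:class}(ii) cannot be increased. The upper bound in the last proof did not use orthogonality. Hence the exponent in Theorem~\ref{th:other} is also optimal.
\end{remark}

\section{Perspectives and Open Problems}\label{sec:open}

The constructions of Section~\ref{sec:dim} produce subdual cones that are not self-dual. For self-dual cones we know only the upper bound $\inf_v\rho_\K(v)\le\sqrt n+2$, and the correct order is open.

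Orthants, Lorentz cones and semidefinite cones each have an interior vector at which the loss is one. It would be interesting to know whether a proper subdual cone with such a vector must be a symmetric cone.

Finally, Theorem~\ref{th:other} uses pairs $v,w$ that may fail to be orthogonal. If a substitute for the absolute value is tested only on orthogonal pairs, we do not know which cones admit one with bounded loss.

\section{Conclusions}\label{sec:concl}

The absolute value condition of \cite{FNX20} is exact for all interior first eigenvectors only on orthants, and it is accurate up to a constant only on products of an orthant and a planar cone. On every other proper subdual cone, the admissible eigenvalue ratio exceeds the certified one by an arbitrarily large factor for suitable eigenvectors. Even the best choice of the first eigenvector can leave a factor $n-O(\sqrt n)$ in general, and a factor of order $n^{2/3}$ for simplicial cones. Both lower bounds are matched by upper bounds of the same order.

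\end{document}
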